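\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathbf A}\newcommand{\M}{\mathbf M}\newcommand{\E}{\mathbf E}
\newcommand{\W}{\mathbf W}\newcommand{\V}{\mathbf V}\newcommand{\G}{\mathbf G}
\newcommand{\X}{\mathbf X}\newcommand{\Y}{\mathbf Y}\newcommand{\I}{\mathbf I}
\newcommand{\bP}{\mathbf P}\newcommand{\bH}{\mathbf H}
\newcommand{\x}{\mathbf x}\newcommand{\w}{\mathbf w}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\be}{\mathbf e}\newcommand{\ba}{\mathbf a}
\newcommand{\bg}{\mathbf g}
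\newcommand{\Gam}{\boldsymbol\Gamma}\newcommand{\Del}{\boldsymbol\Delta}
\newcommand{\Mask}{\boldsymbol\Pi}
\newcommand{\EE}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}\newcommand{\cH}{\mathcal H}\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Orth}{Orth}\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sign}{sign}

\title{Learning Curves of Reshaped Muon:\\ Aspect-Ratio Dissipation Beyond One Step and Fixed Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polar step of Muon depends on the shape into which a parameter block is folded. For a ReLU teacher--student model, \citet{muse} computed the effect of the aspect ratio on one full-batch step. They assumed that no activation changes, and they sent the numbers of samples and outputs to infinity before the dimension. We determine the whole learning curve, with momentum, minibatches, and changing activations. Near the teacher, the represented error follows singular-value soft thresholding of its initial value, which is the best trajectory open to any method with the same spectral step sizes. Our error bound is nonasymptotic, is of second order up to a logarithm, and needs only linearly many samples and outputs. Under a Marchenko--Pastur profile the limiting curve is explicit. Squarer representations are strictly better throughout training at equal learning rates, and strictly worse at equal update lengths. We also show that the shape-dependent time scale persists without curvature collapse, and that the one-step ordering holds from a fully random initialization.
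\end{abstract}

\section{Introduction}

Muon moves a weight matrix along the polar factor of its momentum \citep{jordan,bernstein,liu}. The polar factor does not commute with reshaping. Each way \(T\) of arranging a block of \(d\) parameters as a \(p\times q\) matrix therefore gives its own update direction,
\[
\mathbf D_T(\M)=T^{-1}\bigl(\Orth(T(\M))\bigr).
\]
\citet{muse} call this family Muse. It contains native Muon and, at \(p=1\), normalized momentum \citep{cutkosky}.

The result of \citet{muse} that separates the members of the family is their Theorem~3.5. It concerns a ReLU teacher--student model whose initial error has entry scale \(\sigma_0\) and a Marchenko--Pastur (MP) spectrum. One step of size \(\eta\) removes, to leading order, the fraction \(2\eta\beta(\gamma)\gamma^{1/4}/(\sigma_0d^{1/4})\) of the squared error, where \(\gamma=p/q\) and \(\beta(\gamma)\) is the mean MP singular value. The theorem requires the student and teacher to have the same activation pattern on all \(N\) inputs. If one student row makes an angle \(\omega\) with its teacher row, this event has probability at most \((1-\omega/\pi)^N\). Since \(N\to\infty\) is taken first, the hypothesis retains only errors that rescale the teacher's rows. A one-step comparison can also mispredict the outcome of training, even on quadratics \citep{gonon}. This leaves a question: \textbf{what is the learning curve of a represented polar method once activations may change, and does the aspect-ratio ordering last?}

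We answer it by treating the squared error as the terminal cost of a control problem. Let \(\E_k\) be the parameter error after \(k\) steps and \(t_k\) the sum of their learning rates. Our main result, Theorem~\ref{thm:main}, gives
\[
0\le \EE\|\E_k\|_F^2-\sum_{i=1}^p\bigl(\sigma_i(T(\E_0))-t_k\bigr)_+^2
\le O\bigl(\rho^2\log(2/\rho)\bigr)\,\|\E_0\|_F^2
\]
for \(t_k=O(\sigma_0\sqrt q)\), a horizon long enough to dissipate an MP error. The parameter \(\rho\) collects the sampling error, the output anisotropy, the row angles, the momentum lag, and the minibatch noise.

The paper makes three contributions.
\textit{(i)} \textbf{Whole trajectories across activation cells.} We prove the bound above for stochastic Muse with momentum, for every isometric representation and every initial spectrum. It suffices that the sample size be a large multiple of the input dimension and, for Gaussian output weights, that the number of outputs be a large multiple of the width. The case \(k=1\) recovers the theorem of \citet{muse}.
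\textit{(ii)} \textbf{Ordering at all times, and its reversal.} We compute the MP learning curve and prove that it is strictly ordered by \(\gamma\) until the error vanishes. The order reverses when all representations take steps of the same Frobenius length.
\textit{(iii)} \textbf{Beyond collapse and locality.} For output layers of bounded condition number, the cumulative learning rate needed for a fixed small relative loss is still of order \(\sigma_0\sqrt q\). From a random initialization, the one-step law holds with an explicit extra factor that is the same for all representations.

\section{Represented Polar Updates on a ReLU Teacher}

\subsection{Representations and Soft Thresholding}

We write \(\|\cdot\|_F\), \(\|\cdot\|_2\), and \(\|\cdot\|_*\) for the Frobenius, spectral, and nuclear norms, and \(\langle\cdot,\cdot\rangle\) for the Frobenius inner product. The letter \(c\) denotes an absolute constant that may change between occurrences. For a singular value decomposition \(\A=\sum_{i=1}^p\sigma_i\bu_i\bv_i^\top\) and \(t\ge0\), put
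\[
\Orth(\A)=\sum_{\sigma_i>0}\bu_i\bv_i^\top,\qquad
S_t(\A)=\sum_i(\sigma_i-t)_+\bu_i\bv_i^\top,\qquad
\Phi_t(\A)=\|S_t(\A)\|_F^2 .
\]

A representation is a linear Frobenius isometry \(T:\R^{m\times n}\to\R^{p\times q}\) with \(p\le q\) and \(pq=mn=d\). Its aspect ratio is \(\gamma_T=p/q\). It is \emph{structured} if it is the native layout, transposed if necessary, or a row-major reshape. The distance that one row can move in a unit spectral step is
\[
\chi_T=\max_i\sup\{\|\X_{i,:}\|_2:\|T(\X)\|_2\le1\}\le\sqrt p .
\]
For structured \(T\), a row of \(\X\) occupies one column, or at most \(2+n/q\) rows, of \(T(\X)\). In that case \(\chi_T^2\le2+n/q=2+p/m\).

\subsection{The Model and Its Error Parameters}

We use the model of \citet{muse}. The teacher has hidden weights \(\W_\star\in\R^{m\times n}\) and output weights \(\V\in\R^{C\times m}\). The student has the same output weights and hidden weights \(\W=\W_\star+\E\). The rows of \(\W,\W_\star,\E\) are \(\w_i,\w_{\star,i},\be_i\). Let \(\EE_N\) be the average over the inputs \(\x_1,\dots,\x_N\) and \(\EE_{\x}\) the expectation over \(\x\sim\mathcal N(\mathbf0,\I_n)\). We allow \(N=\infty\), which means \(\EE_N=\EE_{\x}\). With
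\[
\Gam=\V^\top\V,\qquad \Del(\x)=\ReLU(\W\x)-\ReLU(\W_\star\x),\qquad
\Mask(\x)=\operatorname{diag}\bigl(\mathbf 1\{\w_i^\top\x>0\}\bigr),
\]
the loss and its backpropagated gradient are
\[
\cL(\E)=\tfrac12\EE_N\|\V\Del(\x)\|_2^2,\qquad
\nabla\cL(\E)=\EE_N\bigl[\Mask(\x)\Gam\Del(\x)\x^\top\bigr].
\]
Starting from \(\E_0\) and \(\M_{-1}=\mathbf0\), Muse runs
\begin{equation}\label{eq:muse}
\M_j=\mu\M_{j-1}+(1-\mu)\widehat\G_j,\qquad
\E_{j+1}=\E_j-\eta_j\mathbf D_T(\M_j),\qquad 0\le j<K .
\end{equation}
Here \(\mu\in[0,1)\), and \(\widehat\G_j\) is the gradient at \(\E_j\) on \(B\) fresh independent draws from the law defining \(\EE_N\). The value \(B=\infty\) denotes the full gradient. Unless stated otherwise, \(\EE\) averages over the minibatches only.

\begin{assumption}\label{ass:model}
The inputs are independent \(\mathcal N(\mathbf0,\I_n)\) vectors and \(N\ge n\). We have \(\E_0\ne\mathbf0\), and no row of \(\W_\star\) or of \(\W_0=\W_\star+\E_0\) vanishes. The learning rates lie in \((0,\eta]\) and do not depend on the minibatches.
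\end{assumption}

Set
\[
\A_0=T(\E_0),\qquad \sigma_0=\frac{\|\E_0\|_F}{\sqrt d},\qquad
t_k=\sum_{j<k}\eta_j,\qquad
\tau_k=\frac{t_k\sqrt p}{\|\E_0\|_F}=\frac{t_k}{\sigma_0\sqrt q}.
\]
For full-rank updates, \(\tau_k\) is the length of the path divided by the initial distance to the teacher. The data enter through the two statistics
\[
\zeta=\sup_{\w,\bv\in\R^n}\|\bH_N(\w,\bv)-\bH_\infty(\w,\bv)\|_2,\qquad
\Lambda=\bigl\|\EE_N[\|\x\|_2^2\,\x\x^\top]\bigr\|_2,
\]
where \(\bH_N(\w,\bv)=\EE_N[\mathbf 1\{\w^\top\x>0,\ \bv^\top\x>0\}\x\x^\top]\). For \(N=\infty\) they equal \(0\) and \(n+2\).

\begin{lemma}\label{lem:data}
Under Assumption~\ref{ass:model}, the means of \(\zeta\) and \(\Lambda\) over the inputs are at most \(c\sqrt{n/N}\) and \(cn\). The proof is in Appendix~\ref{app:cells}.
\end{lemma}

Let \(\omega\) be the largest angle between corresponding rows of \(\W_0\) and \(\W_\star\), and let \(\delta_0\) be the smallest row norm of \(\W_0\). Define
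\begin{equation}\label{eq:params}
\xi=\zeta+\omega+\frac{\chi_Tt_{K-1}}{\delta_0},\qquad
\varepsilon=\|\Gam-\I\|_2,\qquad
h=\frac{\eta}{(1-\mu)\sigma_0\sqrt q},\qquad
\nu=\frac{(1-\mu)\Lambda}{B},
\end{equation}
and \(\rho=\xi+\varepsilon+h+\sqrt\nu\). The four parameters measure the effect of sampling and mask changes, the output anisotropy, the lag, and the noise. Rescaling \(\V\) does not change the iterates, so comparing \(\Gam\) with \(\I\) rather than a multiple of \(\I\) loses nothing. If \(\V\) has independent \(\mathcal N(0,1/C)\) entries and \(C\ge m\), the mean of \(\varepsilon\) is at most \(c\sqrt{m/C}\) \citep[Theorem~4.6.1]{vershynin}.

\section{Dissipation Along Whole Trajectories}

\subsection{Polar Paths Are Nearly Optimal}

We begin with a deterministic statement that does not involve the network. A \emph{polar path} in \(\R^{p\times q}\) is a curve \(\A(s)=\A_0-\int_0^s\Orth(\M(s'))\,ds'\) with \(\M(\cdot)\) measurable. Its misalignment is
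\[
\alpha(s)=\inf_{a>0}\|a\M(s)-\A(s)\|_F .
\]

\begin{theorem}\label{thm:path}
Let \(\A_0\in\R^{p\times q}\), \(p\le q\), and \(t\ge0\).

\textup{(a)} Every \(\A\) with \(\|\A-\A_0\|_2\le t\) satisfies \(\|\A\|_F^2-\Phi_t(\A_0)\ge\|\A-S_t(\A_0)\|_F^2\).

\textup{(b)} For every polar path and every \(r_0>0\),
\begin{equation}\label{eq:path}
\|\A(t)\|_F^2-\Phi_t(\A_0)\le\int_0^t\left[\frac{\alpha(t-r)^2}{\max(r,r_0)}+4p(r_0-r)_+\right]dr .
\end{equation}
If \(\alpha(s)\le\bar\alpha\) for all \(s\), where \(\bar\alpha>0\), the left side is at most \(6\bar\alpha^2\log(1+t\sqrt p/\bar\alpha)\).

\textup{(c)} If \(p\) is a power of \(16\) and \(t=\bar\alpha\), there is a polar path from \(\A_0=\mathbf0\) with \(\alpha(s)\le\bar\alpha\) for which the left side of \eqref{eq:path} equals \(\frac14\bar\alpha^2\log_{16}p\).

The proof is in Appendix~\ref{app:path}.
\end{theorem}

\begin{remark}
Part (a) applies to any method whose \(j\)th update has represented spectral norm at most \(\eta_j\), even one that knows the teacher. Its squared error after \(k\) steps is at least \(\Phi_{t_k}(\A_0)\). Part (b) needs no lower bound on the singular values. This matters because the dynamics drives a growing number of them to zero, where \(\Orth\) is discontinuous. Part (c) shows that the logarithm in (b) cannot be removed.
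\end{remark}

\subsection{Learning Curves Across Activation Cells}

The next theorem is our main result. It makes no assumption on the activation patterns or on the spectrum of \(\A_0\).

\begin{theorem}\label{thm:main}
There is an absolute constant \(c_0\) with the following property. Let \(T\) be any representation, suppose Assumption~\ref{ass:model} holds, and set
\[
\cE_k=c_0\left[\rho^2\log\Bigl(1+\frac{\tau_k}{\rho}\Bigr)+\nu\log\frac{\mathrm e}{\nu}\right],
\]
where the second term is zero if \(\nu=0\). If \(\rho\le1\) and \(\cE_K\le1\), then the iterates \eqref{eq:muse} satisfy, for every \(k\le K\),
\begin{equation}\label{eq:main}
\EE\|T(\E_k)-S_{t_k}(\A_0)\|_F^2\;\le\;\EE\|\E_k\|_F^2-\Phi_{t_k}(\A_0)\;\le\;\cE_k\|\E_0\|_F^2 .
\end{equation}
In addition, \(\bigl|4\cL(\E_k)-\|\E_k\|_F^2\bigr|\le6\rho\|\E_k\|_F^2\) for all \(k<K\) and all minibatches.
The proof is in Appendix~\ref{app:main}.
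\end{theorem}

\begin{remark}
Take \(K=1\), \(\eta_0=\eta\), \(\mu=0\), and \(B=\infty\). Then \(\rho=\zeta+\omega+\varepsilon+\tau_1\) and \(\cE_1\le c_0\rho\tau_1\). Since \(0\le\Phi_\eta(\A_0)-\|\A_0\|_F^2+2\eta\|\A_0\|_*\le p\eta^2\), the theorem gives
\[
\left|\frac{\|\E_1\|_F^2-\|\E_0\|_F^2}{\eta\|\E_0\|_F^2}+\frac{2\|\A_0\|_*}{\|\A_0\|_F^2}\right|\le\frac{(c_0+1)\rho}{\sigma_0\sqrt q}.
\]
In the iterated limit of \citet{muse}, the one-cell hypothesis forces \(\omega=0\), their coherence estimate gives \(\varepsilon\to0\), and \(\zeta,\tau_1\to0\). The right side is then \(o(d^{-1/4})\), which yields their Theorem~3.5.
\end{remark}

\begin{remark}
For Gaussian \(\V\), the finite sample and output sizes contribute \(O(n/N+m/C)\) to \(\rho^2\) in probability. The row-sum coherence used in the curvature certificate of \citet{muse} is instead of order \(m/\sqrt C\). A batch of size one is admissible if \((1-\mu)n\) is small. With a constant learning rate, the number of single-sample gradients is \(KB=\tau_K\Lambda/(h\nu)\), which is of order \(n\) for fixed \(\tau_K,h,\nu\).
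\end{remark}

To obtain an explicit curve, let \(\mu_\gamma\) be the law of \(\sqrt\lambda\) when \(\lambda\) has the MP density
\[
f_\gamma(\lambda)=\frac{\sqrt{(4\gamma-(\lambda-1-\gamma)^2)_+}}{2\pi\gamma\lambda},\qquad 0<\gamma\le1,
\]
and let \(\mu_0\) be the point mass at \(1\). Each \(\mu_\gamma\) has second moment one. Define
\[
F_\gamma(\tau)=\int(x-\tau)_+^2\,d\mu_\gamma(x),\qquad \beta(\gamma)=\int x\,d\mu_\gamma(x).
\]

\begin{assumption}\label{ass:mp}
Along a sequence of problems, \(\gamma_T\to\gamma\in[0,1]\), and the empirical law of the \(p\) numbers \(\sigma_i(\A_0)/(\sigma_0\sqrt q)\) converges weakly to \(\mu_\gamma\).
\end{assumption}

This is the spectral profile of \citet{muse}. If \(\E_0\) has i.i.d.\ centered Gaussian entries, so does \(\A_0\), and the profile holds in probability whenever \(d\to\infty\) and \(\gamma_T\to\gamma\) \citep{bai}.

\begin{corollary}\label{cor:curve}
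Suppose Assumptions~\ref{ass:model} and~\ref{ass:mp} hold and \(\tau_K\) stays bounded.

\textup{(a)} If \(\rho\to0\), then, in probability,
\[
\max_{k<K}\left|\frac{\|\E_k\|_F^2}{\|\E_0\|_F^2}-F_\gamma(\tau_k)\right|\to0,\qquad
\max_{k<K}\left|\frac{\cL(\E_k)}{\cL(\E_0)}-F_\gamma(\tau_k)\right|\to0 .
\]

\textup{(b)} If \(T\) is structured, \(m,p\to\infty\), and \(\|\E_0\|_F<\min_i\|\w_{\star,i}\|_2\), then \(\omega+\chi_Tt_{K-1}/\delta_0\to0\).
\end{corollary}

\begin{remark}
The norm condition in (b) is the local window of \citet{muse}. When \(m,p\to\infty\), their one-cell hypothesis can therefore be deleted with nothing put in its place. The corollary also reaches beyond that window. Let \(\W_\star\) and \(\E_0\) have i.i.d.\ \(\mathcal N(0,1)\) and \(\mathcal N(0,\sigma^2)\) entries, with \(\sigma\le1/2\) and \(\log m=o(n)\). The row norms concentrate, so for structured \(T\) the two terms in (b) are \(O(\sigma\sqrt{1+q/n})\). For \(q=O(n)\), it is enough that \(\sigma\to0\) at any rate, whereas the window requires \(\sigma=O(m^{-1/2})\).
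\end{remark}

\subsection{Aspect-Ratio Ordering and Its Reversal}

Representations run with the same learning rates share the clock \(u_k=t_k/(\sigma_0d^{1/4})\), and \(\tau_k=\gamma_T^{1/4}u_k\). Representations run with learning rates proportional to \(\sqrt q\) take full-rank steps of the same Frobenius length and share the clock \(\tau_k\). The latter convention is the scaling rule of \citet{liu} applied to the represented shape.

\begin{theorem}\label{thm:order}
Let \(Z\) have the semicircle density \(\sqrt{4-z^2}/(2\pi)\) on \([-2,2]\).

\textup{(a) Equal learning rates.} For \(0<\gamma\le1\) and \(u\ge0\),
\begin{equation}\label{eq:semi}
F_\gamma(\gamma^{1/4}u)=\EE_Z\left(1-\frac{u}{\sqrt{\gamma^{1/2}+\gamma^{-1/2}+Z}}\right)_+^2 .
\end{equation}
This curve first vanishes at \(u=\gamma^{1/4}+\gamma^{-1/4}\). At every earlier \(u>0\) and for every \(\gamma'\in(\gamma,1]\), we have \(F_{\gamma'}(\gamma'^{1/4}u)<F_\gamma(\gamma^{1/4}u)\). The factor \(\beta(\gamma)\gamma^{1/4}\) is strictly increasing on \((0,1]\).

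\textup{(b) Equal update lengths.} For \(0\le\gamma<\gamma'\le1\) and \(0<\tau<1+\sqrt{\gamma'}\), we have \(F_{\gamma'}(\tau)>F_\gamma(\tau)\).
\end{theorem}

\begin{remark}
\citet{muse} order the short sides on those ranges where \(\beta(\gamma)\gamma^{1/4}\) increases. Part (a) shows that this is the entire range, and it extends the order from the initial slope to the whole curve. By part (b), the gain comes entirely from longer steps. The limiting error vanishes at relative path length \(1+\sqrt\gamma\), which is \(1\) for the vector representation and \(2\) for the square one.
\end{remark}

Appendix~\ref{app:mp} proves Corollary~\ref{cor:curve} and Theorem~\ref{thm:order}.

\subsection{Beyond Curvature Collapse and Local Initialization}

When \(C\) is comparable to \(m\), the matrix \(\Gam\) is not close to a scalar and the curvature does not collapse. The time scale can still be identified.

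\begin{theorem}\label{thm:nocollapse}
Suppose Assumption~\ref{ass:model} holds, \(\V\ne\mathbf0\) is arbitrary, \(\xi\le1/4\), and \(h\le1\). Let \(R=\|\A_0\|_2\). Then \(\cL(\E_0)\le\frac38\|\Gam\|_2\|\E_0\|_F^2\), and for every \(k<K\),
\[
\frac{\lambda_{\min}(\Gam)}8\Phi_{t_k}(\A_0)\le\EE\cL(\E_k)\le
\Bigl(\frac R{R+t_k}\Bigr)^2\cL(\E_0)+c\|\Gam\|_2(1+\tau_k)^2\bigl(\sqrt\xi+\sqrt\nu+h\bigr)\|\E_0\|_F^2 .
\]
\end{theorem}

\begin{remark}
Let \(\Gam\) have condition number at most a fixed \(\kappa\), and let \(R\le3\sigma_0\sqrt q\), as holds with high probability for Gaussian \(\E_0\). Fix \(0<a<1/(12\kappa)\), and let \(\xi,\nu,h\to0\) on a horizon with \(\tau_{K-1}\ge3/\sqrt a\). Since \(\Phi_{t_k}(\A_0)\ge(1-\tau_k)_+^2\|\E_0\|_F^2\), the first \(k\) with \(\EE\cL(\E_k)\le a\cL(\E_0)\) satisfies \(1/2\le\tau_k\le3/\sqrt a+o(1)\). Thus \(t_k\) is of order \(\sigma_0\sqrt q\). At a common constant learning rate, the square representation needs fewer steps than the vector one by a factor of order \(d^{1/4}\).
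\end{remark}

Finally, we let the student start at a fixed angle from the teacher, so that a constant fraction of all activations disagree.

\begin{theorem}\label{thm:global}
Fix linearly independent \(\w,\w_\star\in\R^2\) at angle \(\theta\). Let \(\varphi\) be the angle between \(\w-\w_\star\) and
\begin{equation}\label{eq:g}
\bg(\w,\w_\star)=\frac{\w}2-\frac1{2\pi}\left((\pi-\theta)\w_\star+\frac{\|\w_\star\|_2\sin\theta}{\|\w\|_2}\,\w\right).
\end{equation}
Let the pairs \(((\W_0)_{ij},(\W_\star)_{ij})\) be i.i.d.\ centered Gaussian, with covariance the Gram matrix of \((\w,\w_\star)\). Take deterministic representations with \(\gamma_T\to\gamma\in[0,1]\) and \(n\to\infty\). Let \(B=\infty\), and suppose \(\zeta+\varepsilon+\tau_1\to0\) in probability. Then \(\cos\varphi>0\) and
\[
\frac{\|\E_0\|_F^2-\|\E_1\|_F^2}{\tau_1\|\E_0\|_F^2}\longrightarrow2\beta(\gamma)\cos\varphi\qquad\text{in probability.}
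\]
\end{theorem}

\begin{remark}
This is the one-step law of \citet{muse} multiplied by \(\cos\varphi\), which does not depend on \(T\). If the student is an independent copy of the teacher, then \(\cos\varphi=(3\pi-2)/\sqrt{8(\pi-1)^2+2\pi^2}\approx0.988\). The ordering thus holds from a random start. The constant changes, however, so Corollary~\ref{cor:curve} would be false without some locality condition.
\end{remark}

Appendix~\ref{app:beyond} proves Theorems~\ref{thm:nocollapse} and~\ref{thm:global}.

\section{Discussion}

Near a ReLU teacher with nearly isotropic output weights, a represented polar method approximately lowers every singular value of the error at unit speed until it reaches zero. The nuclear-to-squared-Frobenius ratio of \citet{muse} determines the initial slope of this process. The process tolerates activation changes, momentum, and small batches, and no method with the same spectral budget reduces the error faster. The full curve also shows what the mechanism explains. It accounts for the larger learning rates that skinny representations need. It gives balanced representations no advantage at matched update lengths, so such an advantage must come from effects outside this regime.

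\section{Limitations}

We assume Gaussian inputs, noiseless labels, a fixed output layer, and an exact polar factor. The explicit curve requires small row angles. The admissible initial error shrinks for very skinny representations through the term \(\chi_Tt_{K-1}/\delta_0\). From a random initialization we determine only the first step, and without curvature collapse we determine the time scale but not the curve.

The logarithm in our error bound is necessary for general polar paths, but we do not know whether it is necessary for the ReLU model. We do not address the worst-case stationarity bound of \citet{muse}, and we report no experiments.

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Related Work}

\noindent\(\blacktriangleright\) \textbf{Representations and worst-case guarantees.} The closest work is \citet{muse}, to whom the representation family, the model, the MP profile, and the one-step law are due. \citet{hubler} and \citet{zhanglin} give sharp stationarity bounds for Muon over classes of smooth objectives. Such bounds do not determine the learning curve of a given problem.

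\noindent\(\blacktriangleright\) \textbf{Dynamics of polar updates.} On the exact quadratic \(\frac12\|\W\|_F^2\), polar descent reduces to sign descent on each singular value, as \citet{gonon} show. The reference curve \(S_t(\A_0)\) is the small-step limit of that recursion. Our contribution is its second-order stability under perturbations that rotate the singular vectors, and the consequences for a finite-sample ReLU model. Related decouplings occur in matrix factorization \citep{ma,rhee}. \citet{paquette} derive high-dimensional risk dynamics for spectral updates on linear least squares. \citet{roy} bound the number of full-batch Muon steps needed to fit a two-layer ReLU network to its training data.

\noindent\(\blacktriangleright\) \textbf{Uniform control of activation masks.} A bound on \(\zeta\) is the weight distribution condition of \citet{hand}. \citet{drz} prove \(\zeta\le\delta\) with high probability when \(N\ge cn\delta^{-2}\log(1/\delta)\). Lemma~\ref{lem:data} is a version in expectation without the logarithm, obtained by standard methods. Uniform gradient estimates also underlie analyses of gradient descent on ReLU networks \citep{zywg,tinaz}.

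\noindent\(\blacktriangleright\) \textbf{Analytic tools.} Soft thresholding is the proximal map of the nuclear norm \citep{cai}, and Theorem~\ref{thm:path}(a) is the associated projection inequality. Part (b) follows the pattern of a verification argument in optimal control. Lemma~\ref{lem:polar} is an estimate in the style of \citet{dk}. Its weights avoid the inverse smallest singular value found in bounds such as that of \citet{li}. The size-biased MP law is classically a shifted semicircle law, and Theorem~\ref{thm:order}(b) uses the crossing criterion of \citet{karlin}. The upper bound in Theorem~\ref{thm:nocollapse} adapts the usual convexity argument for norm-constrained steps; see, for example, \citet{kovalev}.

\section{Proof of Theorem~\ref{thm:path}}\label{app:path}

For \(\A\in\R^{p\times q}\), let \(\overline\A=\begin{pmatrix}\mathbf0&\A\\\A^\top&\mathbf0\end{pmatrix}\). Its eigenvalues are \(\pm\sigma_i\) and zeros, and \(\boldsymbol\psi_i=(\bu_i,\bv_i)/\sqrt2\) is a unit eigenvector for \(\sigma_i\). With \(\sign0=0\), we have \(\overline{\Orth(\M)}=\sign(\overline\M)\).

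\begin{lemma}\label{lem:polar}
Let \(\A=\sum_{i=1}^p\sigma_i\bu_i\bv_i^\top\) be a singular value decomposition, let \(\M\in\R^{p\times q}\), and put \(a_i=1-\bu_i^\top\Orth(\M)\bv_i\in[0,2]\). Then \(\sum_i\sigma_i^2a_i\le2\|\M-\A\|_F^2\).
\end{lemma}

\begin{proof}
For \(\sigma\ge0\) and real \(\lambda\), we have \(\sigma^2(1-\sign\lambda)\le2(\lambda-\sigma)^2\). Hence
\[
\sigma_i^2a_i=\sigma_i^2\boldsymbol\psi_i^\top(\I-\sign\overline\M)\boldsymbol\psi_i
\stackrel{(\circ)}\le2\|(\overline\M-\sigma_i\I)\boldsymbol\psi_i\|_2^2
\stackrel{(\star)}=\|(\M-\A)\bv_i\|_2^2+\|(\M-\A)^\top\bu_i\|_2^2 .
\]
Step \((\circ)\) is the scalar inequality in an eigenbasis of \(\overline\M\), and \((\star)\) uses \(\sigma_i\boldsymbol\psi_i=\overline\A\boldsymbol\psi_i\). Now sum over the orthonormal families \((\bu_i)\) and \((\bv_i)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
\textbf{Part (a).} Let \(\Y=S_t(\A_0)\), so that \(\langle\Y,\A_0-\Y\rangle=t\|\Y\|_*\). By duality of the spectral and nuclear norms,
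\[
\|\A\|_F^2-\|\Y\|_F^2-\|\A-\Y\|_F^2=2\langle\Y,\A_0-\Y\rangle+2\langle\Y,\A-\A_0\rangle\ge0 .
\]

\textbf{Part (b).} For \(0\le s\le t\), define
\[
\Psi(s)=\Phi_{t-s}(\A(s))=\tr\bigl(\overline{\A(s)}-(t-s)\I\bigr)_+^2 .
\]
Then \(\Psi(0)=\Phi_t(\A_0)\) and \(\Psi(t)=\|\A(t)\|_F^2\). On symmetric matrices, \(\X\mapsto\tr\X_+^2\) is the squared distance to the negative semidefinite cone, so it is \(C^1\) with gradient \(2\X_+\). Since \(\A(\cdot)\) is Lipschitz, \(\Psi\) is absolutely continuous. Put \(r=t-s\) and \(r'=\max(r,r_0)\), and let \(\sigma_i,a_i\) refer to the pair \(\A(s),\M(s)\). For almost every \(s\),
\[
\Psi'(s)=2\sum_i(\sigma_i-r)_+a_i
\stackrel{(\circ)}\le\frac1{2r'}\sum_i\sigma_i^2a_i+4p(r_0-r)_+
\stackrel{(\star)}\le\frac{\alpha(s)^2}{r'}+4p(r_0-r)_+ .
\]
Step \((\circ)\) uses \(0\le a_i\le2\) and \((\sigma-r)_+\le(\sigma-r')_++(r'-r)\le\sigma^2/(4r')+(r_0-r)_+\). Step \((\star)\) applies Lemma~\ref{lem:polar} to all positive multiples of \(\M(s)\), which have the same polar factor. Integration gives \eqref{eq:path}.

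For \(r_0=\bar\alpha/\sqrt p\) and \(x=t/r_0\), direct integration gives
\begin{equation}\label{eq:integral}
\int_0^t\left[\frac{\bar\alpha^2}{\max(r,r_0)}+4p(r_0-r)_+\right]dr
=\begin{cases}\bar\alpha^2(5x-2x^2),&x\le1,\\ \bar\alpha^2(3+\log x),&x\ge1.\end{cases}
\end{equation}
Both expressions are at most \(6\bar\alpha^2\log(1+x)\), because \(\log(1+x)\ge x-x^2/2\) and \(5\log2\ge3\).

\textbf{Part (c).} Let \(p=16^J\) and \(b_l=4^{-l}\bar\alpha\). Choose disjoint sets \(I_0,\dots,I_{J-1}\) of diagonal positions with \(|I_l|=16^l\). Each entry of \(\A(s)\) in \(I_l\) stays at zero until time \(t-b_l\), increases at unit speed until time \(t-b_{l+1}\), and then decreases at unit speed. It peaks at \(3b_l/4\) and ends at \(b_l/2\). All other entries are zero.

Let \(\M(s)=\A(s)\), except that \(b_l\) is subtracted from the entries in \(I_l\) while they increase. Those entries of \(\M(s)\) are then negative, so \(\A(\cdot)\) is a polar path. At most one set increases at any time, so \(\|\M(s)-\A(s)\|_F\le4^lb_l=\bar\alpha\). Finally, \(\|\A(t)\|_F^2=\sum_{l<J}16^lb_l^2/4=J\bar\alpha^2/4\).
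\end{proof}

\section{Gradients Across Activation Cells}\label{app:cells}

We use the following local maximal inequality. It is Corollary~5.1 of \citet{cck} with envelope \(1\), combined with the covering bound for VC classes \citep[Theorem~8.3.18]{vershynin}. Let \(\mathcal S\) be a suitably measurable class of sets with VC dimension at most \(D\), where \(D\ge1\), each of probability at most \(v\in(0,1]\). Then
\begin{equation}\label{eq:vc}
\EE\sup_{S\in\mathcal S}|(\EE_N-\EE_{\x})\mathbf 1_S|\le c\sqrt{\frac{vD\log(\mathrm e/v)}N}+c\,\frac{D\log(\mathrm e/v)}N .
\end{equation}
The classes below are semialgebraic families, so measurability causes no difficulty.

\begin{proof}[Proof of Lemma~\ref{lem:data}]
In \eqref{eq:vc} and in this proof, \(\EE\) averages over the inputs. We have
\[
\zeta=\sup_{\w,\bv,\ \|\ba\|_2=1}\bigl|(\EE_N-\EE_{\x})\bigl[\mathbf 1\{\w^\top\x>0,\ \bv^\top\x>0\}(\ba^\top\x)^2\bigr]\bigr| .
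\]
Put \(y_0=\sqrt{2\log(\mathrm eN/n)}\) and \(\psi(z)=(|z|-y_0)_+\). For \(z=\ba^\top\x\), write
\[
z^2=\int_0^{2y_0}2y\,\mathbf 1\{|z|>y\}\,dy+(z^2-4y_0^2)_+,\qquad (z^2-4y_0^2)_+\le4\psi(z)^2 .
\]
For fixed \(y\), the sets \(\{\w^\top\x>0,\ \bv^\top\x>0,\ |\ba^\top\x|>y\}\) are Boolean combinations of four half-spaces. They have VC dimension at most \(cn\) and probability at most \(\mathrm e^{-y^2/2}\). By \eqref{eq:vc}, the integral contributes to \(\EE\zeta\) at most
\[
c\int_0^{2y_0}y\left[\sqrt{\frac nN(1+y^2)\mathrm e^{-y^2/2}}+\frac nN(1+y^2)\right]dy\le c\sqrt{\frac nN}+c\,\frac nNy_0^4\le c\sqrt{\frac nN}.
\]

For the remainder, the Gaussian tail bound gives \(\EE_{\x}\psi(\ba^\top\x)^2\le2\mathrm e^{-y_0^2/2}\le n/N\). Let \(\X\) be the \(N\times n\) data matrix. For fixed \(\ba\), the variable \(\|\psi(\X\ba)\|_2\) has mean at most \(\sqrt n\) and is a \(1\)-Lipschitz function of \(\X\). Take a \(\sqrt{n/N}\)-net of the sphere with at most \((3\sqrt{N/n})^n\) points. By Gaussian concentration and a union bound, the maximum of \(\|\psi(\X\ba)\|_2^2\) over the net has mean at most \(cn\log(\mathrm eN/n)\). Moving off the net changes \(\|\psi(\X\ba)\|_2\) by at most \(\sqrt{n/N}\|\X\|_2\), and \(\EE\|\X\|_2^2\le cN\). The remainder therefore contributes at most \(c(n/N)\log(\mathrm eN/n)\le c\sqrt{n/N}\).

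If \(\w\) is orthogonal to no input, then \(\EE_N\x\x^\top=\bH_N(\w,\w)+\bH_N(-\w,-\w)\). Thus
\begin{equation}\label{eq:cov}
\|\EE_N\x\x^\top\|_2\le1+2\zeta .
\end{equation}
Using \(y\le2n+(y-2n)_+\) and \(y(y-2n)_+\le(y-n)^2\) with \(y=\|\x\|_2^2\), we obtain \(\Lambda\le2n(1+2\zeta)+\EE_N(\|\x\|_2^2-n)^2\). The last term has mean \(2n\).
\end{proof}

Let \(\Mask_\star\) be the mask of the teacher, and define \(\cH_\star\E=\EE_N[\Mask_\star\Gam\Mask_\star\E\x\x^\top]\). This operator on \(\R^{m\times n}\) is self-adjoint and positive semidefinite.

\begin{lemma}\label{lem:grad}
Suppose Assumption~\ref{ass:model} holds and \(\xi\le1\). Then \(\|\cH_\star\|\le3\|\Gam\|_2\). For all minibatches, every iterate \(\E=\E_k\) with \(k<K\) satisfies
\begin{gather}
\bigl|\EE_N\|\Del\|_2^2-\tfrac12\|\E\|_F^2\bigr|\le\xi\|\E\|_F^2,\label{eq:g0}\\
\|\nabla\cL(\E)-\tfrac12\E\|_F\le(\xi+3\varepsilon)\|\E\|_F,\qquad
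\bigl|2\cL(\E)-\tfrac12\|\E\|_F^2\bigr|\le(\xi+3\varepsilon)\|\E\|_F^2,\label{eq:g1}\\
\|\nabla\cL(\E)-\cH_\star\E\|_F\le7\|\Gam\|_2\sqrt\xi\|\E\|_F,\qquad
|2\cL(\E)-\langle\E,\cH_\star\E\rangle|\le7\|\Gam\|_2\sqrt\xi\|\E\|_F^2.\label{eq:g2}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1: Moments along a segment.} Give the zero vector angle \(\pi\) with every vector. Then \(\angle(\ba,\ba')\le\pi\|\ba'-\ba\|_2/\|\ba\|_2\) whenever \(\ba\ne\mathbf0\). Each row has moved by at most \(\chi_Tt_{K-1}\), so \(\theta_i=\angle(\w_i,\w_{\star,i})\) satisfies \(\zeta+\theta_i/\pi\le\xi\).

Let \(\w,\bv\) lie on the segment from \(\w_{\star,i}\) to \(\w_i\). If \(\theta_i<\pi\), they are nonzero and make an angle \(\theta\le\theta_i\). The matrix \(\frac12\I-\bH_\infty(\w,\bv)\) is then the second moment of \(\x\) on a wedge of angle \(\theta\). It is positive semidefinite and block diagonal. Its block in the plane of the wedge has trace \(\theta/\pi\), and its other block is \(\frac{\theta}{2\pi}\I\). So its norm is at most \(\theta_i/\pi\). If \(\theta_i=\pi\), the same bound follows from \(\mathbf0\preceq\bH_\infty\preceq\frac12\I\). In both cases,
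\begin{equation}\label{eq:seg}
\|\bH_N(\w,\bv)-\tfrac12\I\|_2\le\xi .
\end{equation}

\textbf{Step 2: Comparison with the scalar quadratic.} Put \(\w_i(z)=\w_{\star,i}+z\be_i\). For every \(\x\),
\begin{equation}\label{eq:secant}
\Delta_i(\x)=\int_0^1\mathbf 1\{\w_i(z)^\top\x>0\}\,dz\;\be_i^\top\x .
\end{equation}
Row \(i\) of \(\EE_N[\Mask\Del\x^\top]\) is therefore \(\int_0^1\bH_N(\w_i,\w_i(z))\be_i\,dz\). Similarly,
\[
\EE_N\Delta_i^2=\int_0^1\!\!\int_0^1\be_i^\top\bH_N(\w_i(z),\w_i(z'))\be_i\,dz\,dz' .
\]
With \eqref{eq:seg}, these identities prove \eqref{eq:g0}, and they prove \eqref{eq:g1} when \(\Gam=\I\).

By \eqref{eq:cov}, \(\EE_N\|\Y\x\|_2^2\le3\|\Y\|_F^2\) for every \(\Y\in\R^{m\times n}\). This gives the bound on \(\|\cH_\star\|\). Since \(\|\Del\|_2\le\|\E\x\|_2\), Cauchy--Schwarz also gives
\[
\bigl|\EE_N(\Mask\Y\x)^\top(\Gam-\I)\Del\bigr|\le3\varepsilon\|\Y\|_F\|\E\|_F,\qquad
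\bigl|\EE_N\Del^\top(\Gam-\I)\Del\bigr|\le3\varepsilon\|\E\|_F^2 .
\]
This proves \eqref{eq:g1} in general.

\textbf{Step 3: Comparison with \(\cH_\star\).} For \(\w,\bv\) on the segment, the second moment of \(\x\) on the set where their masks differ is \(\bH_N(\w,\w)+\bH_N(\bv,\bv)-2\bH_N(\w,\bv)\). By \eqref{eq:seg}, its norm is at most \(4\xi\). Using \eqref{eq:secant} and Jensen's inequality for the second bound below, we get
\[
\EE_N\|(\Mask-\Mask_\star)\Y\x\|_2^2\le4\xi\|\Y\|_F^2,\qquad
\EE_N\|\Del-\Mask_\star\E\x\|_2^2\le4\xi\|\E\|_F^2 .
\]
Now write
\begin{align*}
\langle\Y,\nabla\cL(\E)-\cH_\star\E\rangle&=\EE_N(\Mask\Y\x)^\top\Gam(\Del-\Mask_\star\E\x)+\EE_N((\Mask-\Mask_\star)\Y\x)^\top\Gam\Mask_\star\E\x,\\
2\cL(\E)-\langle\E,\cH_\star\E\rangle&=\EE_N(\Del-\Mask_\star\E\x)^\top\Gam(\Del+\Mask_\star\E\x).
\end{align*}
Cauchy--Schwarz gives \eqref{eq:g2} with the constant \(4\sqrt3\le7\).
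\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Interpolate the iterates by \(\E(s)=\E_j-(s-t_j)\mathbf D_T(\M_j)\) on \([t_j,t_{j+1}]\). Then \(T(\E(s))\) is a polar path. Put \(\ell=\eta/(1-\mu)\) and \(\widetilde\M_j=\M_j/(1-\mu^{j+1})\).

\begin{lemma}\label{lem:mom}
Let \(\cH\) be a fixed linear operator on \(\R^{m\times n}\). Suppose that, for all \(l\le j\), we have \(\|\nabla\cL(\E_l)-\cH\E_l\|_F\le b\|\E_l\|_F\) surely and \(\EE\|\E_l\|_F^2\le D^2\). Then, for \(s\in(t_j,t_{j+1}]\),
\[
\bigl(\EE\|\widetilde\M_j-\cH\E(s)\|_F^2\bigr)^{1/2}\le bD+\|\cH\|\sqrt p\,\ell+\|\Gam\|_2D\sqrt{\nu(1+\ell/s)} .
\]
\end{lemma}

\begin{proof}
We have \(\widetilde\M_j=\sum_{l\le j}\pi_l\widehat\G_l\), where the weights \(\pi_l=(1-\mu)\mu^{j-l}/(1-\mu^{j+1})\) sum to one. Thus
\[
\widetilde\M_j-\cH\E(s)=\sum_l\pi_l(\nabla\cL(\E_l)-\cH\E_l)+\sum_l\pi_l\cH(\E_l-\E(s))+\sum_l\pi_l(\widehat\G_l-\nabla\cL(\E_l)).
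\]
The first sum has \(L^2\) norm at most \(bD\).

For the second, \(\|\E_l-\E(s)\|_F\le\sqrt p\,\eta(j-l+1)\). The average \(\sum_l\pi_l(j-l+1)\) is the mean of a geometric variable conditioned to be at most \(j+1\), so it is at most \(1/(1-\mu)\). The second sum therefore has norm at most \(\|\cH\|\sqrt p\,\ell\).

The terms of the third sum are martingale differences. A single-sample gradient has norm at most \(\|\Gam\|_2\|\E_l\x\|_2\|\x\|_2\), so \(\EE\|\widehat\G_l-\nabla\cL(\E_l)\|_F^2\le\|\Gam\|_2^2\Lambda D^2/B\). Moreover,
\[
\sum_l\pi_l^2\le\pi_j=(1-\mu)+\frac{\mu^{j+1}}{1+\mu+\dots+\mu^j}\le(1-\mu)+\frac1{j+1}\le(1-\mu)\Bigl(1+\frac\ell s\Bigr),
\]
where the last step uses \(s\le(j+1)\eta\). Orthogonality of the differences gives the third term of the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since \(\xi+3\varepsilon\le3\rho\), the statement about the loss follows from \eqref{eq:g1}. Since \(\|T(\E_k)-\A_0\|_2\le t_k\), the first inequality in \eqref{eq:main} holds pathwise by Theorem~\ref{thm:path}(a).

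We prove the second inequality by induction on \(k\), the case \(k=0\) being trivial. Multiplying \(\W_\star\), \(\E_0\), and the learning rates by a common positive number rescales the iterates and preserves \eqref{eq:params}. We may thus assume \(\|\E_0\|_F=1\), so that \(\sqrt p\,\ell=h\) and \(\sqrt p\,t_k=\tau_k\).

Suppose \eqref{eq:main} holds for all \(l<k\). Then \(\EE\|\E_l\|_F^2\le1+\cE_K\le2\) for these \(l\). Let \(s\in(t_j,t_{j+1}]\) with \(j<k\). Apply Lemma~\ref{lem:mom} with \(\cH=\frac12\mathrm{Id}\), \(b=3\rho\), and \(D=\sqrt2\). Since \(\|\Gam\|_2\le2\), \(h\le\rho\), and \(\nu\le\rho^2\),
\[
\EE\alpha(s)^2\le\EE\|2\widetilde\M_j-\E(s)\|_F^2\le c(\rho^2+\nu\ell/s).
\]
Letting \(a\to0\) in the definition of \(\alpha(s)\) also gives \(\alpha(s)\le\|\E(s)\|_F\le\|\E_j\|_F+1\), so \(\EE\alpha(s)^2\le6\). Hence, for an absolute constant \(c_1\ge1\) that does not depend on \(c_0\),
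\[
\EE\alpha(s)^2\le c_1\rho^2+c_1\min(1,\nu\ell/s)\,\mathbf 1\{s\le\ell\},\qquad0<s\le t_k .
\]
Take expectations in \eqref{eq:path} with \(t=t_k\) and \(r_0=\rho/\sqrt p\):
\begin{align*}
\EE\|\E_k\|_F^2-\Phi_{t_k}(\A_0)
&\stackrel{(\circ)}\le6c_1\rho^2\log(1+\tau_k/\rho)+\frac{c_1}{r_0}\int_0^\ell\min(1,\nu\ell/s)\,ds\\
&\stackrel{(\star)}\le6c_1\rho^2\log(1+\tau_k/\rho)+c_1\nu\log(\mathrm e/\nu).
\end{align*}
Step \((\circ)\) uses \eqref{eq:integral} with \(\bar\alpha=\rho\). In \((\star)\), the integral equals \(\ell\nu\log(\mathrm e/\nu)\), and \(\ell\le r_0\) because \(h\le\rho\). The induction closes with \(c_0=6c_1\).
\end{proof}

\section{Marchenko--Pastur Learning Curves}\label{app:mp}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Put \(x_i=\sigma_i(\A_0)/(\sigma_0\sqrt q)\). Their empirical law has second moment one, as does its weak limit. Hence \(x^2\) is uniformly integrable under these laws.

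\textbf{Part (a).} By uniform integrability, \(p^{-1}\sum_i(x_i-\tau)_+^2\to F_\gamma(\tau)\) for each \(\tau\ge0\). These functions are \(2\)-Lipschitz in \(\tau\), so the convergence is uniform on bounded sets. At \(\tau=\tau_k\), the left side equals \(\Phi_{t_k}(\A_0)/\|\E_0\|_F^2\).

It remains to control \(g_k=(\|\E_k\|_F^2-\Phi_{t_k}(\A_0))/\|\E_0\|_F^2\), which is nonnegative by Theorem~\ref{thm:path}(a). Since \(\rho\to0\) and \(\tau_K\) is bounded, Theorem~\ref{thm:main} gives \(\max_k\EE g_k\le\cE_K\to0\). The bound \(\|\E_k-\E_l\|_F\le|\tau_k-\tau_l|\,\|\E_0\|_F\) gives \(|g_k-g_l|\le(4+2\tau_K)|\tau_k-\tau_l|\). For any \(\delta>0\), the set \(\{\tau_k\}\) contains a \(\delta\)-net with at most \(1+\tau_K/\delta\) points. Therefore
\[
\EE\max_kg_k\le(1+\tau_K/\delta)\cE_K+(4+2\tau_K)\delta .
\]
Pass to the limit and then let \(\delta\to0\). This proves the first claim, and the loss estimate in Theorem~\ref{thm:main} gives the second.

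\textbf{Part (b).} A row of \(\E_0\) lies in one column, or in at most \(2+p/m\) rows, of \(\A_0\). By Ky Fan's maximum principle, its squared norm is at most the sum of the \(\lfloor2+p/m\rfloor=o(p)\) largest squared singular values. By uniform integrability, this sum is \(o(\|\E_0\|_F^2)\). The norm condition now gives \(\omega\to0\) and \(\delta_0\ge(1-o(1))\|\E_0\|_F\). Finally,
\[
\frac{\chi_Tt_{K-1}}{\delta_0}\le\tau_K\sqrt{\frac2p+\frac1m}\;\frac{\|\E_0\|_F}{\delta_0}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
\textbf{Part (a).} Let \(b_\gamma=\gamma^{1/2}+\gamma^{-1/2}\), which strictly decreases on \((0,1]\). The substitution \(\lambda=\sqrt\gamma\,(b_\gamma+z)\) turns \(\lambda f_\gamma(\lambda)\,d\lambda\) into the semicircle law. Applying it to
\[
F_\gamma(\tau)=\int(1-\tau/\sqrt\lambda)_+^2\,\lambda f_\gamma(\lambda)\,d\lambda,\qquad
\beta(\gamma)=\int\lambda^{-1/2}\,\lambda f_\gamma(\lambda)\,d\lambda
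\]
gives \eqref{eq:semi} and \(\beta(\gamma)\gamma^{1/4}=\EE_Z(b_\gamma+Z)^{-1/2}\). The latter is strictly increasing in \(\gamma\). For \(u>0\), the integrand in \eqref{eq:semi} is nondecreasing in \(b_\gamma\), and strictly increasing wherever it is positive. It is positive with positive probability exactly when \(u<\sqrt{b_\gamma+2}=\gamma^{1/4}+\gamma^{-1/4}\).

\textbf{Part (b).} The function \(\phi(\lambda)=(\sqrt\lambda-\tau)_+^2\) has derivative \((1-\tau/\sqrt\lambda)_+\). It is convex, and strictly convex on \((\tau^2,\infty)\). For \(\gamma=0\), the claim is Jensen's inequality, which is strict because the support of \(f_{\gamma'}\) extends beyond \(\tau^2\).

For \(\gamma>0\), write \(f_\gamma(\lambda)=\sqrt{Q_\gamma(\lambda)_+}/(2\pi\lambda)\) with \(Q_\gamma(\lambda)=2(\lambda+1)/\gamma-(\lambda-1)^2/\gamma^2-1\). Then
\[
Q_\gamma(\lambda)-Q_{\gamma'}(\lambda)=\Bigl(\frac1\gamma-\frac1{\gamma'}\Bigr)\Bigl[2(\lambda+1)-\Bigl(\frac1\gamma+\frac1{\gamma'}\Bigr)(\lambda-1)^2\Bigr].
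\]
This concave quadratic is negative at \(0\) and positive at \(1\), so it has roots \(0<\lambda_1<1<\lambda_2\). Hence \(f_{\gamma'}-f_\gamma\) is nonpositive on \([\lambda_1,\lambda_2]\) and nonnegative elsewhere. Let \(\phi_0\) be the affine function that agrees with \(\phi\) at \(\lambda_1\) and \(\lambda_2\). By convexity, \(\phi-\phi_0\) has the same sign pattern. Both densities have mass one and mean one, so
\[
F_{\gamma'}(\tau)-F_\gamma(\tau)=\int(\phi-\phi_0)(f_{\gamma'}-f_\gamma)\,d\lambda\ge0 .
\]
For \(\lambda\) slightly below \((1+\sqrt{\gamma'})^2\), we have \(f_{\gamma'}(\lambda)>0=f_\gamma(\lambda)\), hence \(\lambda>\lambda_2\), and also \(\lambda>\tau^2\). Thus \(\phi\) is not affine on \([\lambda_1,\lambda]\), which forces \(\phi(\lambda)>\phi_0(\lambda)\). The inequality is therefore strict.
\end{proof}

\section{Anisotropic Outputs and Random Initialization}\label{app:beyond}

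\begin{proof}[Proof of Theorem~\ref{thm:nocollapse}]
By \eqref{eq:g0} and \(\xi\le1/4\),
\[
\tfrac18\lambda_{\min}(\Gam)\|\E_k\|_F^2\le\cL(\E_k)\le\tfrac38\|\Gam\|_2\|\E_k\|_F^2 .
\]
This gives the bound on \(\cL(\E_0)\) and, with Theorem~\ref{thm:path}(a), the lower bound.

For the upper bound, normalize \(\|\Gam\|_2=\|\E_0\|_F=1\). Let \(Q(s)=\langle\E(s),\cH_\star\E(s)\rangle\), and put \(y(s)=\|\widetilde\M_j-\cH_\star\E(s)\|_F\) on \((t_j,t_{j+1}]\). Norm duality gives the alignment bound, also used by \citet{muse},
\[
\langle\G,\mathbf D_T(\M)\rangle\ge\|T(\M)\|_*-\|T(\G-\M)\|_*\ge\|T(\G)\|_*-2\sqrt p\,\|\G-\M\|_F .
\]
It also gives \(Q(s)\le(R+s)\|T(\cH_\star\E(s))\|_*\), because \(\|T(\E(s))\|_2\le R+s\). Between the grid points, therefore,
\[
Q'(s)=-2\langle\cH_\star\E(s),\mathbf D_T(\widetilde\M_j)\rangle\le-\frac{2Q(s)}{R+s}+4\sqrt p\,y(s).
\]
Multiplying by \((R+s)^2\) and integrating, we get
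\[
Q(t_k)\le\Bigl(\frac R{R+t_k}\Bigr)^2Q(0)+4\sqrt p\int_0^{t_k}y(s)\,ds .
\]
All iterates up to step \(k\) have norm at most \(D=1+\tau_k\). By \eqref{eq:g2} and Lemma~\ref{lem:mom},
\[
\EE y(s)\le7\sqrt\xi D+3h+D\sqrt\nu\,(1+\sqrt{\ell/s}).
\]
Consequently,
\[
\sqrt p\int_0^{t_k}\EE y(s)\,ds\le\tau_k\bigl(7\sqrt\xi D+3h+D\sqrt\nu\bigr)+2D\sqrt{\nu h\tau_k}\le cD^2(\sqrt\xi+\sqrt\nu+h).
\]
By \eqref{eq:g2}, replacing \(Q(t_k)\) and \(Q(0)\) by \(2\cL(\E_k)\) and \(2\cL(\E_0)\) costs at most \(14\sqrt\xi D^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
All \(o(\cdot)\) and \(O(\cdot)\) terms below are in probability. In any dimension, the vector \eqref{eq:g} is the population gradient of a single unit \citep{tian}:
\[
\bg(\w,\w_\star)=\EE_{\x}\bigl[\mathbf 1\{\w^\top\x>0\}\bigl(\ReLU(\w^\top\x)-\ReLU(\w_\star^\top\x)\bigr)\x\bigr].
\]
Its inner product with \(\w-\w_\star\) has a nonnegative integrand, which is positive almost everywhere on the wedge where both units are active. Thus \(\cos\varphi>0\).

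\textbf{Step 1: The gradient is close to a Gaussian matrix.} For the fixed pair in \(\R^2\), write \(\bg=\bg(\w,\w_\star)=a\w-b\w_\star\), and set \(\G^\circ=a\W_0-b\W_\star\). Let \(\G^{\rm pop}\) have rows \(\bg(\w_i,\w_{\star,i})\), evaluated at \(\W_0\). Step~2 of the proof of Lemma~\ref{lem:grad}, with \(\bH_\infty\) in place of \(\frac12\I\), shows that
\[
\|\nabla\cL(\E_0)-\G^{\rm pop}\|_F\le(\zeta+3\varepsilon)\|\E_0\|_F\qquad\text{whenever }\zeta\le1 .
\]
The rows of \(\G^{\rm pop}-\G^\circ\) are identically distributed. By the law of large numbers, the Gram matrix of \((\w_i,\w_{\star,i})/\sqrt n\) converges to that of \((\w,\w_\star)\). The squared norm of one row, divided by \(n\), therefore tends to zero in probability. It is bounded by a constant multiple of \((\|\w_i\|_2^2+\|\w_{\star,i}\|_2^2)/n\), so it is uniformly integrable and its mean also tends to zero. Hence \(\|\nabla\cL(\E_0)-\G^\circ\|_F^2=o(d)\).

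\textbf{Step 2: The polar factors are close.} Let \(\bP=\Orth(T(\nabla\cL(\E_0)))\) and \(\bP^\circ=\Orth(T(\G^\circ))\). The matrix \(T(\G^\circ)\) has i.i.d.\ \(\mathcal N(0,\|\bg\|_2^2)\) entries. It has full rank, and the empirical law of its singular values \(\sigma_i\), divided by \(\|\bg\|_2\sqrt q\), tends to \(\mu_\gamma\). Apply Lemma~\ref{lem:polar} with \(\A=T(\G^\circ)\) and \(\M=T(\nabla\cL(\E_0))\). For every fixed \(y>0\),
\[
\|\bP-\bP^\circ\|_F^2\le2p-2\langle\bP,\bP^\circ\rangle=2\sum_ia_i\le4\,\#\{i:\sigma_i\le y\sqrt q\}+\frac{o(d)}{y^2q}.
\]
Since \(\mu_\gamma\) has no atom at zero, letting \(y\to0\) gives \(\|\bP-\bP^\circ\|_F^2=o(p)\).

\textbf{Step 3: The alignment.} Gaussian regression gives \(\E_0=\lambda\G^\circ+\Y\). Here \(\lambda=\bg^\top(\w-\w_\star)/\|\bg\|_2^2\), and \(\Y\) has i.i.d.\ centered Gaussian entries independent of \(\G^\circ\). Conditioning on \(\G^\circ\) shows that \(\langle T(\Y),\bP^\circ\rangle=O(\sqrt p)\). We also have
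\[
\|T(\G^\circ)\|_*=(\beta(\gamma)+o(1))\|\bg\|_2\sqrt{dp},\qquad
\|\E_0\|_F=(1+o(1))\|\w-\w_\star\|_2\sqrt d .
\]
With Step~2, these estimates give
\[
\langle\A_0,\bP\rangle=\lambda\|T(\G^\circ)\|_*+o(\sqrt{dp})=(\beta(\gamma)\cos\varphi+o(1))\sqrt p\,\|\E_0\|_F .
\]
Finally, \(\|\E_0\|_F^2-\|\E_1\|_F^2=2\eta_0\langle\A_0,\bP\rangle-\eta_0^2\|\bP\|_F^2\). Divide by \(\tau_1\|\E_0\|_F^2=\eta_0\sqrt p\,\|\E_0\|_F\). The first term tends to \(2\beta(\gamma)\cos\varphi\), and the second is at most \(\tau_1\) in absolute value.
\end{proof}

\end{document}
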